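# Selecting directed and undirected time series graphs by cross-validation: finite versus infinite autoregressive order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graphical autoregressions are fitted to a stationary series of fixed dimension, and the graph and the lag order are chosen together by leave-one-out cross-validation or by Akaike's criterion. We treat both the partial correlation graph and the Granger causality graph. Suppose that the series is Gaussian, its spectral density matrix is positive definite and Hölder continuous with exponent $s$, its graph is not complete, and the largest order tried grows at a suitable rate. For $s>1/2$, the selected graph is consistent if and only if the series is not an autoregression of finite order. For $s\le1/2$ and infinite order, the sample sizes at which the error probability exceeds any fixed positive level have upper logarithmic density at most $(1-2s)/(1+2s)$, and this bound is sharp. The positive results also cover a class of non-Gaussian series.

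*Keywords:* consistency; cross-validation; Granger causality; graphical model; infinite-order autoregression; Whittle likelihood

## 1. Introduction

Let $\{X_t\}$ be an $r$-variate stationary time series with mean zero, autocovariances $\Gamma(k)=\mathrm E X_{t+k}X_t^T$ and spectral density matrix (sdm) $f(\lambda)=\sum_k\Gamma(k)e^{-ik\lambda}$. Its autoregressive representation corresponds to the factorization
$$f(\lambda)^{-1}=A(\lambda)^*\Sigma^{-1}A(\lambda),\qquad A(\lambda)=\mathrm{Id}+\sum_{k\ge1}A_ke^{-ik\lambda},\tag{1}$$
where $\Sigma$ is the innovation covariance matrix. The series has *finite order* if $A$ is a polynomial, or equivalently if $f^{-1}$ is a trigonometric polynomial.

Two graphs describe the relations among the components. The undirected *partial correlation graph* joins $a$ and $b$ when $(f^{-1})_{ab}\not\equiv0$ (Dahlhaus 2000). The directed *Granger causality graph* has an arrow from $b$ to $a$ when $A_{ab}\not\equiv0$ (see Eichler 2007). A common way to estimate a graph is to fit constrained autoregressions and minimize one criterion over the graph and the order; see Eichler (2006) and Songsiri *et al.* (2010).

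Cross-validation (CV) and Akaike's criterion (AIC) are usually thought unsuitable for this purpose. They overfit parametric models with positive probability (Shibata 1976; Kavalieris 1989; Shao 1993). Lyu *et al.* (2024, 2026) prove inconsistency of cross-validated lasso estimates of graphs from independent data. When the order is infinite, AIC is known to predict efficiently (Shibata 1980; Ing and Wei 2005).

Matsuda, Yajima and Tong (2006) found that CV can identify a graph when the fit is nonparametric. Their cross-validated log likelihood (CVLL), applied to a smoothed periodogram, is consistent for the partial correlation graph of a Gaussian series with a twice continuously differentiable sdm. Their theorem needs a non-random bandwidth in a prescribed range, although in practice they choose the bandwidth by the CVLL too. They left directed graphs open.

We ask where the boundary between inconsistency and consistency lies when the amount of smoothing is itself cross-validated. We answer this for autoregressive fits and both kinds of graph. Consider a Gaussian series with an incomplete graph and a positive definite sdm of Hölder exponent above $1/2$, and let the range of orders satisfy Assumption 3 below. Then CV and AIC are consistent for the graph exactly when the order is infinite. Thus consistency depends on whether the *series* is nonparametric, even though every fitted model is parametric. For smaller exponents the dichotomy persists along subsequences, and we find the largest possible upper logarithmic density of the exceptional sample sizes.

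It is known that AIC becomes consistent when competing correct models differ by a diverging number of parameters (Shao 1997; Gonzalo and Pitarakis 2002; Yanagihara *et al.* 2015); see also Yang (2007) for CV. Here no candidate is correct, and the number of parameters is chosen from the data. Moreover, a false edge really does improve a truncated autoregression, because it carries information about the omitted lags. Our main step, Lemma 3, shows that the true graph can recover this improvement by using more lags, apart from a term of fourth order in the truncation error.

Tests of a given restriction were developed by Lütkepohl and Poskitt (1996) and Yajima and Matsuda (2009), and inference with a data-dependent order by Kuersteiner (2005). These works do not study joint selection of order and graph.

Section 2 defines the criteria and Section 3 states the results. Examples and concluding remarks are in Sections 4 and 5. Sections 6 and 7 contain the lemmas and the proofs of the theorems.

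## 2. The criteria

Given $X_1,\dots,X_n$, put $W(\lambda)=n^{-1/2}\sum_tX_te^{-it\lambda}$, $I=WW^*$ and $\lambda_j=2\pi j/n$. A *graph* is a set $G$ of pairs $(a,b)\in\{1,\dots,r\}^2$ containing every $(a,a)$. In the undirected case it is symmetric. Write $G_0$ for the true graph and $G_*$ for the complete graph.

**Definition 1 (Undirected case).** Let $\Theta(G,p)$ consist of the Hermitian polynomials $\theta=\sum_{|k|\le p}\theta_ke^{-ik\lambda}$ with real coefficients whose entries vanish outside $G$. Put
$$\rho_j(\theta)=\operatorname{tr}\{I(\lambda_j)\theta(\lambda_j)\}-\log\det\theta(\lambda_j),$$
with $\rho_j(\theta)=\infty$ unless $\theta(\lambda_j)$ is positive definite. Define
$$L(G,p)=\inf_{\Theta(G,p)}\sum_{j=0}^{n-1}\rho_j(\theta),\qquad \mathrm{CV}(G,p)=\sum_{j=0}^{n-1}\rho_j(\hat\theta_{-j}),$$
where $\hat\theta_{-j}$ minimizes the sum with the frequencies $\pm\lambda_j$ left out.

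This is the CVLL of Hurvich (1985), Beltrão and Bloomfield (1987) and Matsuda *et al.* (2006), applied to the models of Eichler (2006).

**Definition 2 (Directed case).** Let $\Theta(G,p)$ consist of the polynomials $\theta=\mathrm{Id}+\sum_{k=1}^p\theta_ke^{-ik\lambda}$ with real coefficients whose entries vanish outside $G$. Put $e_t(\theta)=X_t+\sum_k\theta_kX_{t-k}$, with time indices taken modulo $n$. Let $\hat\theta$ be the least squares fit and $\hat\theta_{-t}$ the fit with the $t$th residual left out. Define
$$L(G,p)=n\sum_{a=1}^r\log\Big\{\frac1n\sum_te_{t,a}(\hat\theta)^2\Big\},\qquad \mathrm{CV}(G,p)=n\sum_{a=1}^r\log\Big\{\frac1n\sum_te_{t,a}(\hat\theta_{-t})^2\Big\}.$$

We set $\mathrm{CV}=\infty$ if a required fit does not exist uniquely. The dimension $d(G,p)$ of $\Theta(G,p)$ is $|G|p+(|G|+r)/2$ in the undirected case and $|G|p$ in the directed case. Put $\mathrm{AIC}=L+2d$.

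Throughout, $Q$ is either CV or AIC. The pair $(\hat G,\hat p)$ minimizes $Q(G,p)$ over all graphs and all $1\le p\le P=P_n$. The error probability is
$$\alpha_n=\Pr(\hat G\ne G_0).$$

## 3. Asymptotic properties of the selected graph

Let $\Sigma_p$ be the error covariance matrix of the best linear one-step predictor based on $p$ lags. Put
$$\Delta(p)=\operatorname{tr}(\Sigma_p-\Sigma),\qquad R(n)=\min_{p\ge1}\{n\Delta(p)+p\}.$$

**Assumption 1.** $\{X_t\}$ is strictly stationary with mean zero and absolutely summable fourth-order cumulants. There is a constant $C$ such that $\operatorname{var}F\le C\,\mathrm E|\nabla F|^2$ for every $n$ and every locally Lipschitz function $F$ of $(X_1,\dots,X_n)$.

**Assumption 2.** $f$ is positive definite and Hölder continuous with exponent $s\in(0,1)$.

**Assumption 3.** $R(n)/P\to0$, and $P\le n^\beta$ for some $\beta<1$.

Given Assumption 2, Assumption 1 holds for every Gaussian series. It also holds for linear processes with summable coefficients and centred i.i.d. log-concave innovations. Lemma 2 gives $\Delta(p)=O(p^{-2s})$, so $P=\lfloor n^\beta\rfloor$ satisfies Assumption 3 whenever $1/(1+2s)<\beta<1$.

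All the results below hold for both kinds of graph and both criteria. The *upper logarithmic density* of a set $\mathcal N$ of positive integers is $\limsup_N(\log N)^{-1}\sum_{n\in\mathcal N,\,n\le N}1/n$.

**Theorem 1.** *Let Assumptions 1–3 hold and let the order be infinite.*

(i) *We have $\alpha_n\to0$ under either of the following conditions:*

- (a) *$p\Delta(p)\to0$, which is automatic if $s>1/2$;*
- (b) *$\Delta(Kp)\le\Delta(p)/2$ for some integer $K$ and all large $p$.*

(ii) *Let $s\le1/2$, and assume neither* (a) *nor* (b). *For every $\delta>0$, the set $\{n:\alpha_n>\delta\}$ has upper logarithmic density at most $(1-2s)/(1+2s)$.*

**Theorem 2.** *Let $\{X_t\}$ be Gaussian and of finite order, let Assumptions 2 and 3 hold, and let $G_0\ne G_*$. Then $\liminf\alpha_n>0$.*

Together the two theorems give the dichotomy.

**Corollary 1.** *Let $\{X_t\}$ be Gaussian, let Assumptions 2 and 3 hold, and let $G_0\ne G_*$. Then $\liminf\alpha_n=0$ if and only if the order is infinite. If $s>1/2$, then $\alpha_n\to0$ if and only if the order is infinite.*

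The exceptional set in Theorem 1(ii) cannot be made smaller.

**Theorem 3.** *For each $s\in(0,1/2)$ there is a three-variate Gaussian series of infinite order that satisfies Assumption 2 and has the following property. Under Assumption 3, for every $\delta\in(0,1)$, the set $\{n:\alpha_n>\delta\}$ has upper logarithmic density exactly $(1-2s)/(1+2s)$.*

The proofs are given in Section 7.

**Remark 1.** Condition (b) is a version of the polished tail condition of Szabó *et al.* (2015). It holds whenever $\Delta(p)$ is of exact order $p^{-c}$, however small $c>0$ is. So, under Assumptions 1–3, exceptional sample sizes for a series of infinite order require a decay of $\Delta$ that is both slow and irregular.

## 4. Examples

**Example 1 (ARMA series).** A causal and invertible Gaussian ARMA series has a smooth sdm and $R(n)=O(\log n)$. Suppose that it does not reduce to a pure autoregression. Then CV and AIC recover both of its graphs, provided that $P/\log n\to\infty$ and $P\le n^\beta$ for some $\beta<1$.

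**Example 2 (An irrelevant series restores consistency).** Take a Gaussian autoregression of finite order with an incomplete graph. By Theorem 2, CV is inconsistent. Now append an independent, invertible Gaussian MA(1) component with non-zero coefficient. This adds an isolated vertex and makes the order infinite. With $P$ as in Example 1, CV becomes consistent for the whole graph, including the original part.

**Example 3 (A common cause acting at long lags).** Let $\varepsilon_t$ be i.i.d. $N(0,\mathrm{Id}_3)$ and $N_k=2^{k!}$. With $B$ the backshift operator, put
$$X_{t,2}=\varepsilon_{t,2},\quad X_{t,1}=a(B)X_{t,2}+\varepsilon_{t,1},\quad X_{t,3}=Ba(B)X_{t,2}+\varepsilon_{t,3},\quad a(B)=\sum_{k\ge3}N_k^{-s}B^{N_k}.\tag{2}$$
Neither graph joins vertices 1 and 3. While the lag $N_k$ is too costly to fit, it acts as a hidden common cause of these two components. This is the series used in Theorem 3.

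## 5. Concluding remarks

Under the conditions of Theorem 1(i), one minimization of CV chooses the amount of smoothing and identifies the graph, whether directed or undirected. Our proof uses the fact that all edges share one order, so that a false edge costs at least $\hat p$ parameters. For ARMA series $\hat p$ is at most of order $\log n$, and convergence may be slow.

The dimension $r$ is fixed throughout. For non-Gaussian series the two graphs describe linear relations only. Nonlinear graphs, the other extension proposed by Matsuda *et al.* (2006), are not treated here.

## 6. Lemmas

Assumptions 1–3 are in force. Let $\mu$ be normalized Lebesgue measure on $[-\pi,\pi]$, and $\mu_n$ the uniform measure on the Fourier frequencies. They agree on trigonometric polynomials of degree less than $n$.

We write $|\cdot|$ for the Frobenius norm, $\|\cdot\|_u$ for the $L^u(\mu)$ norm, $\|\cdot\|=\|\cdot\|_2$, and $\langle x,y\rangle=\operatorname{Re}\mu\operatorname{tr}(xy^*)$. Constants in $\lesssim$ and $\asymp$ do not depend on $n$ or on the orders.

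We use the following classical facts (Zygmund 1959).

- A polynomial of degree $p$ satisfies $\|y\|_\infty\lesssim p^{1/u}\|y\|_u$ (Nikol'skii) and $\|y'\|_\infty\le p\|y\|_\infty$ (Bernstein).
- An $s$-Hölder function has uniformly convergent Fourier series, and its Fejér mean of degree $p$ has uniform error $O(p^{-s})$.
- The Jackson mean of degree $m$ of a Lipschitz function $w$ has uniform error $O(\|w'\|_\infty/m)$.
- Truncation to an interval of lags is bounded on $L^u$, $1<u<\infty$, uniformly in the interval (M. Riesz).

We also use the factorization theorem for Hölder matrix functions (Clancey and Gohberg 1981): under Assumption 2, $A$ and $A^{-1}$ in (1) contain only non-negative lags and are $s$-Hölder.

The two cases are treated together. Let $S=\operatorname{diag}(\sigma_1^2,\dots,\sigma_r^2)$ be the diagonal of $\Sigma$, and define $\theta^0$, $\ell$ and $w$ as follows.

| | $\theta^0$ | $\ell(\theta)$ | $wy$ |
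|---|---|---|---|
| undirected | $f^{-1}$ | $\mu\{\operatorname{tr}(f\theta)-\log\det\theta\}$ | $fyf$ |
| directed | $A$ | $\mu\operatorname{tr}(S^{-1}\theta f\theta^*)$ | $2S^{-1}yf$ |

Thus $w(\lambda)$ is a positive definite operator on matrices, continuous in $\lambda$. Let $\ell_n$ be $\ell$ with $(f,\mu)$ replaced by $(I,\mu_n)$. Let $H(G,p)$ be the linear space of differences of elements of $\Theta(G,p)$. For $y$ in the closed span of these spaces and small $\|e\|_\infty$,
$$\ell'(\theta^0+e)[y]=\langle we+\phi(e),y\rangle.\tag{3}$$
Here $\phi(0)=0$ and $|\phi(e)-\phi(e')|\lesssim(|e|+|e'|)|e-e'|$ pointwise. In the directed case $\phi=0$, because $Af$ has no positive lags. The function $\ell$ is convex, and $\ell''(\theta)[y,y]\asymp\|y\|^2$ for $\theta$ uniformly close to $\theta^0$.

Let $\pi_G$ delete the entries outside $G$. Let $\tau_p$ keep the lags in $[-p,p]$ in the undirected case and those in $[1,p]$ in the directed case. Put $\pi=\pi_G\tau_p$. The first lemma is a finite section estimate of a standard kind (cf. Gohberg and Fel'dman 1974).

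**Lemma 1.** *For $2\le u<\infty$ and $y\in H(G,p)$, $\|y\|_u\le C_u\|\pi(wy)\|_u$.*

*Proof.* For $u=2$ this follows from the positivity of $w$. In general, put $w_G=\pi_Gw\pi_G$ and $v=\tau_p(w_Gy)=\pi(wy)$. Choose an operator-valued polynomial $\psi$, of degree $m$ say, with $\|\psi w_G-1\|_\infty\le\epsilon$ on the range of $\pi_G$. Then
$$y=\tau_p\{(1-\psi w_G)y\}+\tau_p(\psi v)+\tau_p\{\psi(1-\tau_p)(w_Gy)\}.$$
The last term has at most $2m$ non-zero Fourier coefficients, so its $L^u$ norm is at most $C_\psi\|y\|\lesssim\|v\|_u$. Apply Riesz's theorem to the other two terms, and fix $\epsilon$ small enough to absorb the first. □

**Lemma 2.** *For $G\supset G_0$ and large $p$, $\ell$ has a unique minimizer $\theta_{G,p}$ on $\Theta(G,p)$, and $\|\theta_{G,p}-\theta^0\|_\infty\lesssim p^{-t}$ for every $t<s$. Put $D(G,p)=\ell(\theta_{G,p})-\ell(\theta^0)$. Then*
$$D(G,p)\asymp\|\theta_{G,p}-\theta^0\|^2\asymp\sum_{|k|>p}|\theta_k^0|^2\asymp\Delta(p)\lesssim p^{-2s},\tag{4}$$
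$$D(G,p)-D(G',p')\asymp\|\theta_{G,p}-\theta_{G',p'}\|^2\qquad(G\subset G',\ p\le p').\tag{5}$$
*In the undirected case, fix $c\in(0,s]$ and replace $f$ in $\ell$ by $f+\xi$, where $\xi\in H(G_*,p)$ and $\|\xi\|_\infty\le p^{-c}$. The minimizer still exists and is uniformly within $O(p^{-c/2})$ of $\theta^0$.*

*Proof.* The Fejér mean $\theta^0+e_0$ of degree $p$ lies in $\Theta(G,p)$, and $\|e_0\|_\infty\lesssim p^{-s}$. By (3), the point $\theta^0+e_0+y$ is stationary if and only if
$$y=-(\pi w\pi)^{-1}\pi\{we_0+\phi(e_0+y)+\xi\}.$$
Take $u>2/c$. On the ball $\|y\|_u\le Cp^{-c}$ in $H(G,p)$ we have $\|y\|_\infty\lesssim p^{1/u-c}\to0$. By Lemma 1, the right-hand side is a contraction of this ball when $C$ and then $p$ are large. Its fixed point is the minimizer, by strict convexity. For $\xi=0$ we may take $c=s$ and $u$ arbitrarily large.

The Hessian bounds give (5) and the first relation in (4). For the second relation, note that $\theta_{G,p}$ has degree $p$, and that $\ell(\theta_{G,p})$ is at most the value of $\ell$ at the $p$th partial sum of $\theta^0$.

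By the Yule–Walker equations, $D(G_*,p)$ equals $\log\det\Sigma_p-\log\det\Sigma$ in the undirected case and $\operatorname{tr}\{S^{-1}(\Sigma_p-\Sigma)\}$ in the directed case. Both are $\asymp\Delta(p)$. Finally, the sum in (4) is at most $\|e_0\|^2$. □

The next lemma bounds what false edges can gain. Put $p^+=p+\lceil p/(2r^2)\rceil$.

**Lemma 3.** *Let $G\supset G_0$, $\theta^+=\theta_{G_0,p^+}$ and $e=\theta^+-\theta^0$. As $p\to\infty$,*
$$D(G_0,p^+)-D(G,p)\le C\min\{\|e\|_4^4,\ p\|e\|^4\}+o(p)M,\qquad M=\sup_{q>p^+}\frac{D(G_0,p^+)-D(G_0,q)}q.$$

*Proof.* The difference $\theta_{G,p}-\theta^+$ is the orthogonal sum of an element of $H(G_0,p^+)$, on which $\ell'(\theta^+)$ vanishes, and an element of $H(G,p)$. By strong convexity, the left-hand side is therefore at most
$$C\sup\{\ell'(\theta^+)[y]^2:\ y\in H(G,p),\ \|y\|=1\}.$$
Fix such a $y$.

Let $f^+$ be $(\theta^+)^{-1}$ in the undirected case and $(\theta^{+*}\Sigma^{-1}\theta^+)^{-1}$ in the directed case. Let $w^+$ be $w$ with $f$ replaced by $f^+$. Then $|w^+-w|\lesssim|e|$ pointwise. Since $\theta^+\to\theta^0$ uniformly, Bernstein's inequality applied to $\theta^+-\theta_{G_0,m}$, with $m$ fixed and large, gives $\|(\theta^+)'\|_\infty=o(p)$. Hence
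$$\kappa:=1+\|(w^+)'\|_\infty=o(p).$$

Let $H_0$ be the closure of $\bigcup_qH(G_0,q)$, and $\pi_0$ the orthogonal projection onto it. Let $x$ be the projection of $y$ onto $H_0$ in the inner product $\langle w^+\cdot,\cdot\rangle$. Then $\|x\|\lesssim1$. For a small constant $b>0$,
$$x=\sum_{j\ge0}(1-b\pi_0w^+)^j\,b\pi_0w^+y,$$
and the series converges geometrically.

Let $q\ge p^+$ and $h=(q-p)/\kappa\asymp q/\kappa$. Replace $w^+$ by its Jackson mean of degree $\lfloor\kappa h^{3/4}\rfloor$. This changes $x$ by $O(h^{-3/4})$. Now keep only the first $\lfloor h^{1/4}\rfloor$ terms of the series. The result has degree at most $q$, and the further error is exponentially small in $h^{1/4}$. So the part $x^{(q)}$ of $x$ with lags $q<|k|\le2q$ satisfies
$$\|x^{(q)}\|\lesssim(\kappa/q)^{3/4}.\tag{6}$$
In the sums below, $q$ runs over $p^+,2p^+,4p^+,\dots$. By (6),
$$\|y-x\|_\infty\lesssim p^{1/2}+\sum_qq^{1/2}(\kappa/q)^{3/4}\lesssim p^{1/2}.$$

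Since $e\in H_0$, we have $\langle w^+e,y-x\rangle=0$. Thus (3) gives
$$|\ell'(\theta^+)[y-x]|\lesssim\mu(|e|^2|y-x|)\lesssim\min\{\|e\|_4^2,\ p^{1/2}\|e\|^2\}.$$
Finally, $\ell'(\theta^+)$ vanishes on the part of $x$ of degree at most $p^+$, and $\ell'(\theta_{G_0,2q})[x^{(q)}]=0$. By (5) and (6),
$$|\ell'(\theta^+)[x]|\lesssim\sum_q\|\theta^+-\theta_{G_0,2q}\|\,\|x^{(q)}\|\lesssim\sum_q(Mq)^{1/2}(\kappa/q)^{3/4}\lesssim(Mp)^{1/2}(\kappa/p)^{3/4}.$$
Add the last two bounds and square. □

We turn to the sampling errors. Let $\hat\Gamma(k)=n^{-1}\sum_tX_{t+k}X_t^T$, with indices modulo $n$, and put
$$\xi_p(\lambda)=\sum_{|k|\le p}\{\hat\Gamma(k)-\Gamma(k)\}e^{-ik\lambda}.$$
For a Hermitian polynomial $z$ with real coefficients and degree at most $p$, put
$$\nu(z)=n^{1/2}\mu\operatorname{tr}(\xi_pz)=n^{1/2}\{\mu_n\operatorname{tr}(Iz)-\mu\operatorname{tr}(fz)\}.$$

Write $[Y]_u=(\mathrm E|Y|^u)^{1/u}$. Apply Assumption 1 to $|F-\mathrm EF|^{u/2}$ and use Hölder's inequality. Induction over $u=2,4,8,\dots$ gives the standard bound
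$$[F-\mathrm EF]_u\le C_u[\nabla F]_u.\tag{7}$$
In particular, all moments of $W(\lambda)$ are bounded.

We write $Y\prec b$ if, for each $\epsilon>0$, $|Y|\le n^\epsilon b$ for all indices concerned, with probability tending to one. When there are polynomially many indices, this follows from $[Y]_u\le C_ub$ for all $u$.

**Lemma 4.** *Let $p\le2P$, and let $z,z_i$ be polynomials as above.*

(i) *$[\nu(z)-\mathrm E\nu(z)]_u\lesssim\|z\|$ and $|\mathrm E\nu(z)|\lesssim pn^{-1/2}\|z\|$.*

(ii) *For some $c>0$ and all $u$, $[\,\|\xi_p\|_\infty]_u\lesssim n^{-c}$.*

(iii) *Suppose that $d\lesssim p$ and $\|\sum_{i=1}^dx_iz_i\|\lesssim|x|$ for all $x\in\mathbb R^d$. Put $U=\{\sum_i\nu(z_i)^2\}^{1/2}$. Then $[U-\mathrm EU]_u\lesssim1$ and*
$$\mathrm EU^2=2\sum_i\mu\operatorname{tr}(z_ifz_if)+o(p)+O(1).$$

*Proof.* (i) Stack the observations in a vector $X$. Then $n\mu_n\operatorname{tr}(Iz)=X^T\mathcal C(z)X$, where $\mathcal C(z)$ is the block circulant matrix with symbol $z$. Hence $|\nabla\nu(z)|^2=4\mu_n\operatorname{tr}(Iz^2)$. Minkowski's inequality and (7) give the first bound. The second follows from $\sum|\Gamma(k)|^2<\infty$ and
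$$\mathrm E\hat\Gamma(k)-\Gamma(k)=(k/n)\{\Gamma(k-n)-\Gamma(k)\},\qquad k\ge0.$$

(ii) By (i), $[\xi_p(\lambda)-\mathrm E\xi_p(\lambda)]_u\lesssim(p/n)^{1/2}$. By Bernstein's inequality, the supremum over $\lambda$ is at most twice the maximum over the $\lambda_j$. This costs a factor $n^{1/u}$, where $u$ may be taken large.

For the mean, let $K_p$ be the Dirichlet kernel, so that
$$\mathrm E\xi_p(\lambda)=\mu_n\{K_p(\lambda-\cdot)\mathrm EI\}-\mu\{K_p(\lambda-\cdot)f\}.$$
Replace both $\mathrm EI$ and $f$ by the Fejér mean of $f$ of degree $\lfloor n/2\rfloor$. The error is $O(n^{-s}\log n)$, and the two terms then cancel.

(iii) We have $|\nabla\nu(z)|^2=4\mu\operatorname{tr}\{(f+\xi_{2p})z^2\}$, so $|\nabla U|^2\lesssim1+\|\xi_{2p}\|_\infty$. The proof of (ii) applies to $\xi_{2p}$, and (7) gives the first claim.

By (i), $\sum_i\{\mathrm E\nu(z_i)\}^2\lesssim p^2/n=o(p)$. With $\mathcal T=\operatorname{cov}X$, the variance of $\nu(z_i)$ is $2n^{-1}\operatorname{tr}[\{\mathcal C(z_i)\mathcal T\}^2]$ plus a fourth cumulant term. By hypothesis, the squares of any given entry of the $\mathcal C(z_i)$ have a bounded sum over $i$. By the Cauchy–Schwarz inequality and Assumption 1, the cumulant terms total $O(1)$.

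Let $\bar f$ be the Fejér mean of $f$ of degree $\lfloor\log n\rfloor$. The matrix $\mathcal T-\mathcal C(\bar f)$ is the sum of a Toeplitz matrix of operator norm $o(1)$ and a corner matrix of squared Frobenius norm $O(\log n)$. The matrix $\mathcal C(z_i)$ has Frobenius norm $O(n^{1/2})$ and operator norm $O(p^{1/2})$. Hence $|\mathcal C(z_i)\{\mathcal T-\mathcal C(\bar f)\}|=o(n^{1/2})$, and
$$n^{-1}\operatorname{tr}[\{\mathcal C(z_i)\mathcal T\}^2]=\mu\operatorname{tr}(z_i\bar fz_i\bar f)+o(1)=\mu\operatorname{tr}(z_ifz_if)+o(1).\quad\square$$

The first assertion of the next lemma is a uniform version of Stone's (1977) equivalence of CV and AIC.

**Lemma 5.** *Let $p_n\to\infty$. With probability tending to one, uniformly over $G_0\subset G\subset G'$ and $p_n\le p\le p'\le P$,*
$$\mathrm{CV}(G,p)=L(G,p)+2d(G,p)+o(p),\tag{8}$$
$$Q(G,p)-Q(G',p')=(1+o(1))\,n\{D(G,p)-D(G',p')\}-\{d(G',p')-d(G,p)\}+o(p').\tag{9}$$

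*Proof.* Write $\theta=\theta_{G,p}$ and $d=d(G,p)$. Let $y_1,\dots,y_d$ be an orthonormal basis of $H(G,p)$ for $\langle w\cdot,\cdot\rangle$. In the directed case, take each $y_i$ to be supported on one row. By Nikol'skii's inequality, $\sum_i|y_i(\lambda)|^2\lesssim p$.

*Step 1: the fit.* On $H(G,p)$ the Hessian of $\ell_n$ is $(1+o(1))\langle w\cdot,\cdot\rangle$. In the directed case this holds everywhere, by Lemma 4(ii). In the undirected case it holds at all points uniformly within $o(1)$ of $\theta^0$, as one sees by replacing the inverse of the point by $\bar f$.

In the undirected case we must also compare $\mu_n$ with $\mu$. Let $\vartheta$ be a polynomial of degree at most $P$ near $\theta^0$. Expand $\vartheta^{-1}$ and $\log\det\vartheta$ in powers of $\mathrm{Id}-b\vartheta$, with $b>0$ a small constant. The two measures agree on the first $n/(2P)$ terms. So they differ by $O(e^{-cn/P})$ on $\log\det\vartheta$, and on $\operatorname{tr}(\vartheta^{-1}y)$ for unit $y\in H(G,p)$. We omit these errors from the formulas below.

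It follows that $\ell_n'$ is exponentially small at the minimizer given by Lemma 2 with $\xi=\xi_p$. By strong convexity, the undirected $\ell_n$ has a minimizer $\hat\theta$ with $\|\hat\theta-\theta^0\|_\infty=o(1)$.

In both cases $n^{1/2}\ell_n'(\theta)[y_i]=\nu(z_i)$. Here $z_i=y_i$ in the undirected case, and $z_i=\theta^*S^{-1}y_i+y_i^*S^{-1}\theta$ in the directed case. We claim that $\mu\operatorname{tr}(z_ifz_if)=1+o(1)$.

This is immediate in the undirected case. In the directed case, replace $\theta$ by $A$ at a cost $o(1)$. If $y$ is the non-zero row of $y_i$ and $A_{a\cdot}$ the corresponding row of $A$, the integral becomes
$$2\sigma_a^{-4}\,\mu\{(A_{a\cdot}fA_{a\cdot}^*)(yfy^*)+\operatorname{Re}(yfA_{a\cdot}^*)^2\}.$$
Now $A_{a\cdot}fA_{a\cdot}^*=\sigma_a^2$. Also $yfA_{a\cdot}^*$ has only positive lags, since $fA^*=A^{-1}\Sigma$, so its square integrates to zero. This proves the claim.

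Lemma 4(iii) gives $\Pr(|U^2-2d|>\epsilon p)\lesssim p^{-2}$, and the sum of these bounds over $p\ge p_n$ tends to zero. Therefore
$$n\{\ell_n(\theta)-\ell_n(\hat\theta)\}=(\tfrac12+o(1))U^2=d+o(p).\tag{10}$$

*Step 2: two nested models.* Let $\tilde\theta=\theta_{G',p'}$. Then
$$n\{\ell_n(\theta)-\ell_n(\tilde\theta)\}=n\{D(G,p)-D(G',p')\}+n^{1/2}\nu(z),$$
where $z=\theta-\tilde\theta$ in the undirected case and $z=\theta^*S^{-1}\theta-\tilde\theta^*S^{-1}\tilde\theta$ in the directed case. By (5), $\|z\|^2\lesssim D(G,p)-D(G',p')$.

By Lemma 4(i) with $u=8$, the event $|\nu(z)|>\epsilon\sqrt{p'}\,\|z\|$ has probability $O(p'^{-4})$. There are $O(p')$ pairs of models for each $p'$, so with probability tending to one none of these events occurs. Then $|n^{1/2}\nu(z)|\le\epsilon(p'+n\|z\|^2)$. Together with (10), this gives
$$L(G,p)-L(G',p')=(1+o(1))n\{D(G,p)-D(G',p')\}+d(G',p')-d(G,p)+o(p').$$
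In the directed case the logarithms contribute only a factor $1+o(1)$. Indeed, each residual variance is $\sigma_a^2+o(1)$, and it does not increase when the model is enlarged. Hence (9) will follow from (8).

*Step 3: leaving out a frequency.* Let $m_j\in\{1,2\}$ be the number of terms left out. Their removal changes the Hessian of $\ell_n$ by $O(p/n)$. The gradient at $\hat\theta$ becomes $-(m_j/n)\rho_j'(\hat\theta)$, whose norm is $\prec p^{1/2}/n$. By strong convexity, $v_j=\hat\theta_{-j}-\hat\theta$ exists, with $\|v_j\|\prec p^{1/2}/n$ and $\|v_j\|_\infty\prec p/n$. The stationarity equation then gives
$$\rho_j(\hat\theta_{-j})-\rho_j(\hat\theta)=(1+o(1))\frac{m_j}n\sum_i\rho_j'(\hat\theta)[y_i]^2+O(\|v_j\|_\infty^2).$$
The remainders sum to $o(p)$, and so do the at most two terms with $m_j=1$. Since $\hat\theta^{-1}=f+o(1)$ uniformly, it suffices to prove that
$$J:=\mu_n\sum_i[\operatorname{tr}\{(I-f)y_i\}]^2=d+o(p).$$

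The discrete Fourier transform is an isometry, so $|\nabla J|^2\lesssim(p/n)^2\sum_j(1+|W(\lambda_j)|)^6$. By (7), $J-\mathrm EJ\prec pn^{-1/2}$.

Uniformly over $\lambda_j\ne0,\pi$, we have $\mathrm EWW^*=f+o(1)$ and $\mathrm EWW^T=o(1)$. These relations are clear for a polynomial sdm and extend by uniform approximation. The fourth cumulants of $W$ are $O(1/n)$. Thus
$$\mathrm EJ=\sum_i\mu_n\operatorname{tr}(fy_ify_i)+o(p)=d+o(p).$$

*Step 4: leaving out a time point.* Fix an equation $a$, with $d_a$ regressors. Let $q_t$ be the squared Mahalanobis length of the $t$th regressor vector with respect to its stationary covariance. By Step 1, the leverage is $h_t=(1+o(1))q_t/n$.

By (7), $[q_t]_u\lesssim p$ for all $t$, and $[q_t-d_a]_u\lesssim p^{1/2}$ for $t>p$. In particular, $h_t\prec p/n$. Put $e_t=e_{t,a}(\theta)$ and $\hat e_t=e_{t,a}(\hat\theta)$. The deleted residual is $\hat e_t/(1-h_t)$. So cross-validation raises the residual sum of squares by $(2+o(1))n^{-1}\sum_tq_t\hat e_t^2$.

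By (10), $n^{-1}\sum_tq_t(\hat e_t-e_t)^2\prec p^2/n$. The $e_t$ have bounded moments, and therefore
$$n^{-1}\sum_{t\le p}(q_t-d_a)e_t^2\prec p^2/n,\qquad \Big[n^{-1}\sum_{t>p}(q_t-d_a)e_t^2\Big]_4\lesssim p^{1/2}.$$
By Markov's inequality and a union bound over $p\ge p_n$, all these terms are $o(p)$. Also $n^{-1}\sum_te_t^2=\sigma_a^2+o(1)$, by Lemma 4(ii). The increase is thus $2d_a\sigma_a^2+o(p)$. Taking logarithms and summing over $a$ gives (8). □

**Lemma 6.** *Fix a non-zero entry of a Fourier coefficient of $\theta^0$. With probability tending to one, no model that forces this entry to vanish is selected. Hence $\Pr(\hat G\supset G_0)\to1$. If the order is infinite, then $\hat p\to\infty$ in probability.*

*Proof.* Let $\hat\theta$ be the fit of $(G_*,P)$, which converges to $\theta^0$ in $L^2$. In the undirected case, put $g(x)=x^2/(1+x)$, a convex increasing function. For every feasible $\theta\in\Theta(G_*,P)$ and every lag $k$,
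$$\ell_n(\theta)-\ell_n(\hat\theta)=\mu_n\{\operatorname{tr}(\hat\theta^{-1}\theta)-\log\det(\hat\theta^{-1}\theta)-r\}\gtrsim\mu_ng(|\theta-\hat\theta|)\ge g(|\theta_k-\hat\theta_k|).$$
This also shows that every model has a full-sample fit. In the directed case, the $a$th residual variance exceeds its minimum by $\gtrsim\|\theta_{a\cdot}-\hat\theta_{a\cdot}\|^2$. In both cases, the models in question satisfy $L(G,p)\ge L(G_*,P)+cn$.

Moreover, $Q\ge L$. For CV in the directed case this follows from the leverage formula. In the undirected case, add the inequalities expressing the optimality of the full fit and of the deleted fit. This shows that deletion cannot decrease $\rho_j$. Finally, $Q(G_*,P)=L(G_*,P)+O(P)$ by (8), and $P=o(n)$. □

## 7. Proofs of theorems

**Proof of Theorem 1.** Let $q^*$ attain the minimum in $R(n)$. Then $q^*\le R(n)=o(P)$, and $q^*\to\infty$ because the order is infinite. By Lemma 6 we can choose $p_n\to\infty$, with $p_n\le q^*$, such that $\Pr(\hat G\supset G_0,\ \hat p\ge p_n)\to1$.

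Work on this event and on that of Lemma 5. Suppose that $(G,p)$ is selected and $G\ne G_0$.

*Step 1: comparison with other orders.* Since $Q(G,p)\le Q(G,q)$, (9) gives, for $p\le q\le P$,
$$n\{D(G,p)-D(G,q)\}\lesssim q.\tag{11}$$
If $p\le q^*$, take $q=q^*$ in (11). If $p>q^*$, then (9) and $Q(G,p)\le Q(G,q^*)$ give $p\lesssim q^*+nD(G,q^*)$. In either case, by (4),
$$n\Delta(p)+p\lesssim R(n)=o(P).\tag{12}$$
Consequently $p^+\le P$, and (11) holds for $q>P$ as well.

*Step 2: comparison with the true graph.* With $e$ as in Lemma 3, put
$$V=n\{D(G_0,p^+)-D(G,p)\},\qquad T(q)=n\{D(G_0,p^+)-D(G_0,q)\},$$
$$\Lambda=n\min\{\|e\|_4^4,\ p\|e\|^4\}.$$
For $p^+\le q\le P$, both $(G,p)$ and $(G_0,q)$ are nested in $(G,q)$. Subtract the two corresponding instances of (9), and use (11) and $Q(G,p)\le Q(G_0,q)$. This gives
$$(1+o(1))\{V-T(q)\}\ge d(G,p)-d(G_0,q)-o(q).$$
Since $d(G,p)-d(G_0,p^+)\ge p/2-r^2$, the choice $q=p^+$ yields $V\ge p/3$. For general $q$ we obtain $T(q)\le V+Cq$. By (12), this extends to $q>P$.

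Lemma 3 now gives $V\le C\Lambda+o(V+p)$, so $V\lesssim\Lambda$. Thus selection of a false edge forces
$$p\lesssim\Lambda,\qquad T(2q)\le C_1(\Lambda+q)\quad\text{for all }q\ge p^+,\tag{13}$$
with a non-random constant $C_1$.

*Step 3: proof of* (i). Under (a), $R(n)=o(n^{1/2})$. By (4) and (12),
$$\Lambda\lesssim np\Delta(p)^2\lesssim pR(n)^2/n=o(p).$$
Under (b), (4) gives $D(G,K'p)\le D(G,p)/2$ for some fixed $K'$. Then $n\Delta(p)\lesssim p$ by (11), and
$$\Lambda\lesssim\|e\|_\infty^2\,n\Delta(p)=o(p).$$
Either conclusion contradicts (13) for large $n$. By (4), (a) holds when $s>1/2$.

*Step 4: a necessary condition for error.* Fix $0<t<t'<s\le1/2$ and put $\gamma=1-2t\in(0,1)$. From now on, $q$ ranges over the powers of two that are large enough for Lemma 2. Define
$$\delta_q=D(G_0,q)-D(G_0,2q),\qquad n_q=3C_1q/\delta_q\in(0,\infty],$$
$$y(\tau)=\log\max\big(\{1\}\cup\{q:\ n_q\le e^\tau\}\big).$$
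By (4), $n_q\gtrsim q^{1+2s}$. So $y$ is a non-decreasing, right-continuous step function with $y(\tau)\le\tau/(1+2s)+C$. It tends to infinity, because infinitely many $\delta_q$ are positive.

Let $q_1$ be the first power of two not less than $p^+$. Write $e$ as the telescoping sum of the differences between successive terms of $\theta_{G_0,p^+},\theta_{G_0,q_1},\theta_{G_0,2q_1},\dots$. By Lemma 2 and the inequality $\|x\|_4^4\le\|x\|_\infty^2\|x\|^2$,
$$\Lambda^{1/4}\lesssim\{p^{-2t'}T(q_1)\}^{1/4}+\sum_{q\ge q_1}(q^{-2t'}n\delta_q)^{1/4}.$$
The first term is $o(\Lambda^{1/4})$ by (13). Also $\sum_{q\ge q_1}q^{-(t'-t)/2}\to0$. Hence some power of two $m\ge q_1$ satisfies
$$m^{-2t}n\delta_m\ge\Lambda.\tag{14}$$
By (13), $n\delta_m\le C_1(\Lambda+m)$. With (14), this gives $n\delta_m\le2C_1m$ for large $n$. Thus $n<n_m<\infty$.

Next let $q$ satisfy $n_q\le n$. If $q<p^+$, then $q\lesssim\Lambda$ by (13). Otherwise $3C_1q\le n\delta_q\le C_1(\Lambda+q)$, so $q\le\Lambda$. Therefore
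$$e^{y(\log n)}\lesssim\Lambda\le3C_1m^\gamma n/n_m.$$
Put $\tau'=\log n_m$, so that $y(\tau')\ge\log m$. We have shown that
$$0<\tau'-\log n\le\gamma y(\tau')-y(\log n)+C\quad\text{for some }\tau'.\tag{15}$$
Let $\mathcal N$ be the non-random set of those $n$ that satisfy (15). Then $\alpha_n\to0$ outside $\mathcal N$.

*Step 5: the density of $\mathcal N$.* We use F. Riesz's rising sun argument. Put
$$g(\tau)=\gamma y(\tau)-\tau,\qquad \bar g(\tau)=\sup_{\tau'\ge\tau}g(\tau'),\qquad \varrho=\frac{\gamma}{1+2s}.$$
Because $y$ is non-decreasing, the non-increasing function $\bar g$ is 1-Lipschitz. Also $\bar g(0)\ge0$ and $\bar g(\tau)\le-(1-\varrho)\tau+C$.

Let $n\in\mathcal N$ be large, and let $\log(n-1)\le\tau\le\log n$. Since $(1-\gamma)y(\tau)\to\infty$, (15) gives $\tau'-\tau<\gamma\{y(\tau')-y(\tau)\}$. Hence $\bar g(\tau)>g(\tau)$. By the right-continuity of $g$, the right derivative of $\bar g$ vanishes at $\tau$. It follows that
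$$(1-\varrho)\log N-C\le\bar g(0)-\bar g(\log N)\le\log N-\sum_{n\in\mathcal N,\,n\le N}\frac1n+C.$$
So $\mathcal N$ has upper logarithmic density at most $(1-2t)/(1+2s)$. Letting $t\uparrow s$ proves (ii). □

**Proof of Theorem 2.** Let $p_0\ge1$ be the smallest order with $\theta^0\in\Theta(G_0,p_0)$. By Lemma 6, smaller orders may be ignored. For $G\supset G_0$ and $p\ge p_0$ we have $\theta_{G,p}=\theta^0$.

By the central limit theorem for sample autocovariances, the scores $(n/2)^{1/2}\ell_n'(\theta^0)[y]$ converge in finite-dimensional distributions to a centred Gaussian process $Z(y)$, linear in $y$. Its variance is $\langle wy,y\rangle$ in the undirected case and $2\mu\operatorname{tr}(S^{-1}\Sigma S^{-1}yfy^*)$ in the directed case. In both cases it is $\asymp\|y\|^2$, and it equals one for each basis vector $y_i$ of Lemma 5. Put $\chi(G,p)=\sum_iZ(y_i)^2$.

For fixed $(G,p)$, Steps 3 and 4 of the proof of Lemma 5 give $\mathrm{CV}-L\to2d$ in probability. In Step 4 one now uses $n^{-1}\sum_tq_te_t^2\to d_a\sigma_a^2$. This follows from the ergodic theorem and the independence of the innovation from the past.

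Let $L_0$ be the in-sample criterion evaluated at $\theta^0$. The first equality in (10) shows that, jointly over any finite set of these models,
$$Q(G,p)-L_0\ \Rightarrow\ 2d(G,p)-\chi(G,p).$$

By Gaussian concentration and the Borel–Cantelli lemma, $\chi(G_0,p)/d(G_0,p)\to1$ almost surely. Hence
$$Y=\inf_{p\ge p_0}\{2d(G_0,p)-\chi(G_0,p)\}$$
is finite. It depends only on the restriction of $Z$ to the space $H_0$ of Lemma 3.

Choose $y\in H(G_*,p_0)$ supported outside $G_0$, with $\langle wy,y\rangle=1$. It is at a positive distance from $H_0$. So, given the restriction of $Z$ to $H_0$, $Z(y)$ is a non-degenerate normal variable. Since $\chi(G_*,p_0)\ge Z(y)^2$,
$$c_0:=\Pr\{2d(G_*,p_0)-\chi(G_*,p_0)<Y\}>0.$$
Thus, for each fixed $M$,
$$\liminf_n\Pr\Big\{Q(G_*,p_0)<\min_{p_0\le p\le M}Q(G_0,p)\Big\}\ge c_0.$$
The same holds with $M$ replaced by a sequence $p_n\to\infty$ that grows slowly enough.

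For $p\ge p_n$, (8) and (10) give $Q(G_0,p)-L_0=d(G_0,p)+o(p)$, which tends to infinity uniformly. Meanwhile $Q(G_*,p_0)-L_0$ is bounded in probability. Therefore $\liminf\alpha_n\ge c_0$. □

**Proof of Theorem 3.** Take the series (2). Put $\zeta=e^{-i\lambda}$ and $v=(1,0,\zeta)^T$, and let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the coordinate vectors. Then $f=\Psi\Psi^*$, where
$$\Psi=\mathrm{Id}+a(\zeta)v\mathbf e_2^T,\qquad A=\Psi^{-1}=\mathrm{Id}-a(\zeta)v\mathbf e_2^T.$$
The lacunary series $a$ is $s$-Hölder, so Assumption 2 holds. The order is infinite, and $(3,1)\notin G_0$ in both cases.

Fix a small $\eta>0$. For large $k$, put $N=N_k$, $m=N_{k-1}+1=N^{o(1)}$ and $h=\sum_{i\ge k}N_i^{-2s}\asymp N^{-2s}$. We show that $\alpha_n\to1$ over the sample sizes
$$N^{4s+\eta}\le n\le N^{1+2s-\eta}.\tag{16}$$
By (4), $\Delta(m)\asymp h$. So $R(n)\ge\min\{n\Delta(m),m\}=m$, and hence $m\le P$. By Lemma 6 it suffices to consider orders $p\ge p_n$, where $p_n\to\infty$ slowly and $p_n\le m$.

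Let $\Psi_k$ be $\Psi$ with the terms $i\ge k$ removed from $a$. Up to lag $N/2$, the Fourier coefficients of $f$ agree with those of
$$\tilde f=\Psi_k\Psi_k^*+hvv^*=\Psi_k(\mathrm{Id}+hvv^*)\Psi_k^*.$$
This is the sdm of an autoregression of order at most $m$. Indeed, its parameter is
$$\tilde\theta=(\Psi_k^{-1})^*\Big(\mathrm{Id}-\frac h{1+2h}vv^*\Big)\Psi_k^{-1}\qquad\text{or}\qquad\tilde\theta=\Big(\mathrm{Id}-\frac{h\zeta}{1+h}\mathbf e_3\mathbf e_1^T\Big)\Psi_k^{-1}$$
in the undirected and directed cases respectively. In both, $|\tilde\theta_{31}|\asymp h$.

On $\Theta(G_*,p)$ the function $\ell$ involves only autocovariances up to lag $p$. Hence $\theta_{G_*,p}=\tilde\theta$ for $m\le p\le N/2$. By (5),
$$D(G_0,p)-D(G_*,m)\gtrsim h^2\qquad(p_n\le p\le N/2).$$

Now apply (9) to $(G_0,p)$ and to $(G_*,m)$, both of which are nested in $(G_*,\max\{p,m\})$. For $p\le N/2$ we obtain
$$Q(G_0,p)-Q(G_*,m)\ge cnh^2-Cm\ge c'N^\eta-Cm>0.$$
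For $p>N/2$ we obtain
$$Q(G_0,p)-Q(G_*,m)\ge cp-Cnh-Cm\ge c'N-C'N^{1-\eta}>0.$$
So $G_0$ is rejected with probability tending to one over (16).

The union of the intervals (16) has upper logarithmic density at least $(1-2s-2\eta)/(1+2s-\eta)$. Let $\eta\to0$. Theorem 1(ii) gives the matching upper bound. □
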